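# Positive and Negative Bids: An Elementary Proof of the Product-Mix Pricing Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the pricing theorem of Baldwin, Bichler, Fichtl and Klemperer for the Strong Substitutes Product-Mix Auction. The theorem writes the value of any feasible supply as the least difference between the values of two auctions with only positive bids, and obtains equilibrium prices from one of them. We deduce it from one accounting identity and two elementary lemmas, both proved here. The only outside result needed is that a point outside a polytope can be separated from it by a hyperplane. The proof uses no convex conjugates, no duality theorem and no property of strong substitutes.

**Keywords** Competitive equilibrium · Product-Mix auction · Strong substitutes · Negative bids · Assignment markets

## 1 Introduction

This paper gives a simpler proof of the main theorem of Baldwin, Bichler, Fichtl, and Klemperer (2024), henceforth BBFK.[^1] That theorem prices a supply $\mathbf t$ in an auction with positive and negative bids by running two easier auctions. One sells an extra bundle $\mathbf s$ to the negative bids, treated as if they were positive. The other sells $\mathbf t+\mathbf s$ to the positive bids. If $\mathbf s$ minimizes the value of the second auction less that of the first, then this difference is the value of $\mathbf t$, and every price that clears the second auction clears all three.

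### 1.1 Product-Mix Auctions and Earlier Work

Klemperer (2010) describes the Product-Mix Auction, which he designed for the Bank of England. With only positive bids it is an assignment market in the sense of Koopmans and Beckmann (1957) and Shapley and Shubik (1971). The Strong Substitutes Product-Mix Auction (SSPMA) also admits negative bids, which cancel demand. Baldwin, Goldberg, Klemperer, and Lock (2019) show that a "valid" collection of such bids describes a strong substitutes valuation. They find prices by minimizing the Lyapunov function of Ausubel (2006).

BBFK's proof, the only one we know in the literature, proceeds as follows:

1. It extends the valuations of the two easier auctions to real bundles, and computes their conjugates, subdifferentials and domains.
2. It applies Toland–Singer duality (Toland, 1979), in a form that transfers minimizers (Tao and An, 1997).
3. It uses the theory of strong substitutes to see that the Lyapunov function has a minimizer and that its minimizers are equilibrium prices.
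4. It recovers an integer minimizing bundle.

One could avoid real bundles by using discrete Toland–Singer duality (Maehara and Murota, 2015; Murota and Tamura, 2018). That result has a very short proof once integral biconjugacy is known. However, it equates optimal values, and the statements about equilibrium prices would remain to be proved. The same holds for Hiriart-Urruty's (1986) formula for the conjugate of a difference.

### 1.2 Our Contribution

We start from the bundles, of which there are finitely many, so that a minimizer certainly exists. A single line, (6) below, then gives three things at once: a minimizer of the Lyapunov function, the formula for the value, and equilibrium in the negative auction. A separation argument, applied directly to the definition of demand, gives equilibrium in the complete auction.

Steps 1 and 4 above therefore disappear, and step 2 shrinks to an identity checked by cancelling terms. The theory behind step 3 is not needed: we use neither the link between valid bids and strong substitutes nor the existence of equilibrium for strong substitutes. In fact we never use validity.

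The ingredients have precedents, and we claim no new duality principle. What we call regret is the Fenchel–Young gap. Our identity is the mechanism underlying Toland–Singer duality and the descent inequalities of the DC algorithm (Tao and An, 1997, Theorem 3). Lemma 1 is the classical equilibrium theorem for assignment markets, with the standard negative-cycle proof (Ahuja et al., 1993, Chapter 9). Lemma 2 is a piecewise linear case of the first-order condition of Clarke (1983). Our contribution is to show that these elementary pieces suffice for the whole theorem.

### 1.3 Outline

Section 2 defines the bid language. Section 3 states the theorem and the ingredients of its proof. The Appendix contains the proofs.

## 2 The SSPMA Bid Language

There are goods $1,\dots,n$, with prices $\mathbf p\in\mathbb R^n$ and coordinate vectors $\mathbf e^i$. A bid $\mathbf b=(b_1,\dots,b_n;w(\mathbf b))$ consists of non-negative integer values $b_i$ and a nonzero integer weight $w(\mathbf b)$. It is *positive* or *negative* according to its weight.

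Following Baldwin et al. (2019), we represent rejection by a good $0$, with $b_0=p_0=0$ and $\mathbf e^0=\mathbf 0$. A good is *best* for $\mathbf b$ at $\mathbf p$ if it maximizes $b_i-p_i$ over $0\le i\le n$. A finite multiset $\mathcal B$ of bids has indirect utility

$$u_{\mathcal B}(\mathbf p)=\sum_{\mathbf b\in\mathcal B}w(\mathbf b)\max_{0\le i\le n}(b_i-p_i).$$

If its total weight is $W$, the feasible bundles are $\Delta_W=\{\mathbf y\in\mathbb Z^n_{\ge0}:\sum_i y_i\le W\}$. A price $\mathbf p$ is an *equilibrium price* for the supply $\mathbf y$ if $\mathbf y$ lies in the demand set $D_{\mathcal B}(\mathbf p)$, which we now define.

### 2.1 Positive bids

Suppose all bids are positive. An *allocation* of $\mathbf y\in\Delta_W$ is a family of integers $x_{\mathbf bi}\ge0$ with

$$\sum_{i=0}^n x_{\mathbf bi}=w(\mathbf b)\quad(\mathbf b\in\mathcal B),\qquad \sum_{\mathbf b\in\mathcal B}x_{\mathbf bi}=y_i\quad(1\le i\le n).$$

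Allocations exist because $\sum_i y_i\le W$. The valuation $v_{\mathcal B}(\mathbf y)$ is the greatest value $\sum_{\mathbf b,i}b_ix_{\mathbf bi}$ of an allocation of $\mathbf y$.

The demand set $D_{\mathcal B}(\mathbf p)$ consists of the bundles with an allocation in which every bid holds only goods that are best for it at $\mathbf p$. This is the Minkowski sum of the individual bids' demand sets, and is a nonempty subset of $\Delta_W$.

### 2.2 Bids of both signs

Call a price $\mathbf q$ *generic* if each bid $\mathbf b$ has a unique best good $i(\mathbf b)$ at $\mathbf q$. All prices outside finitely many hyperplanes are generic. The bundle demanded at a generic price is $\mathbf x(\mathbf q)=\sum_{\mathbf b}w(\mathbf b)\mathbf e^{i(\mathbf b)}$.

Given any $\mathbf p$, take an open ball $N$ around it, so small that a good which is best for a bid somewhere in $N$ is also best for that bid at $\mathbf p$. Let $X(\mathbf p)$ be the finite set of bundles $\mathbf x(\mathbf q)$ with $\mathbf q\in N$ generic. The demand set is

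$$D_{\mathcal B}(\mathbf p)=\operatorname{conv}X(\mathbf p)\cap\mathbb Z^n. \tag{1}$$

For a supply $\mathbf t\in\Delta_W$, the *Lyapunov function* and the valuation are

$$L(\mathbf p)=u_{\mathcal B}(\mathbf p)+\langle\mathbf p,\mathbf t\rangle,\qquad v_{\mathcal B}(\mathbf t)=\min_{\mathbf p\in\mathbb R^n}L(\mathbf p). \tag{2}$$

We will prove that this minimum exists.

These are BBFK's definitions; Appendix A.4 checks that the variants they use for positive bids agree. The collection $\mathcal B$ is *valid* if $u_{\mathcal B}$ is convex.[^2] Validity gives (1) and (2) their interpretation in terms of preferences, but the formulas can be written down without it.

## 3 The SSPMA Pricing Problem

We begin with positive bids. Define the *regret* of a bundle $\mathbf y\in\Delta_W$ at the price $\mathbf p$ as the utility lost by having to buy that bundle:

$$R_{\mathcal B}(\mathbf p,\mathbf y)=u_{\mathcal B}(\mathbf p)-\bigl(v_{\mathcal B}(\mathbf y)-\langle\mathbf p,\mathbf y\rangle\bigr).$$

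**Lemma 1** *Let $\mathcal B$ consist of positive bids, and let $\mathbf y\in\Delta_W$.*

1. *For every $\mathbf p$ we have $R_{\mathcal B}(\mathbf p,\mathbf y)\ge0$, with equality if and only if $\mathbf y\in D_{\mathcal B}(\mathbf p)$.*
2. *There is an equilibrium price for $\mathbf y$.*

Now let $\mathcal B$ be arbitrary. The *positive auction* has the positive bids $\mathcal B_+$ of $\mathcal B$. The *negative auction* has the bids $|\mathcal B_-|$, obtained from the negative bids by reversing the signs of their weights. We use subscripts $+$ and $-$ for the objects $u,v,D,R,W$ of these two auctions, and Lemma 1 applies to both.

We have $u_{\mathcal B}=u_+-u_-$ and $W_+=W+W_-$. In particular, $\mathbf t+\mathbf s\in\Delta_{W_+}$ whenever $\mathbf t\in\Delta_W$ and $\mathbf s\in\Delta_{W_-}$.

**Theorem 1 (BBFK, Theorem 1, for valid bids)** *Let $\mathcal B$ be a finite multiset of bids, valid or not, with demand and valuation given by (1) and (2). For every $\mathbf t\in\Delta_W$, the minimum in (2) exists and*

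$$v_{\mathcal B}(\mathbf t)=\min_{\mathbf s\in\Delta_{W_-}}F(\mathbf s),\qquad\text{where }F(\mathbf s)=v_+(\mathbf t+\mathbf s)-v_-(\mathbf s).$$

*If $\bar{\mathbf s}$ is any minimizer of $F$, and $\bar{\mathbf p}$ is any price with $\mathbf t+\bar{\mathbf s}\in D_+(\bar{\mathbf p})$, then $\bar{\mathbf s}\in D_-(\bar{\mathbf p})$ and $\mathbf t\in D_{\mathcal B}(\bar{\mathbf p})$.*

The proof, in Appendix A.3, rests on the identity

$$L(\mathbf p)+R_-(\mathbf p,\mathbf s)=F(\mathbf s)+R_+(\mathbf p,\mathbf t+\mathbf s). \tag{3}$$

It holds for all $\mathbf p\in\mathbb R^n$ and $\mathbf s\in\Delta_{W_-}$, because both sides equal $u_+(\mathbf p)+\langle\mathbf p,\mathbf t+\mathbf s\rangle-v_-(\mathbf s)$.

For the intuition, think of a planner who chooses both $\mathbf p$ and $\mathbf s$ to minimize this common quantity. The right side of (3) tells her to minimize $F$ and then choose prices that leave the positive bids without regret. The left side tells her to minimize $L$ and then choose a bundle that leaves the negative bids without regret. She has only one problem, so a pair that meets the first description also meets the second.

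The last ingredient turns a minimizer of $L$ into an equilibrium price.

**Lemma 2** *Let $\mathcal B$ be a finite multiset of bids, and let $\mathbf t\in\Delta_W$. If $\mathbf p$ minimizes $L$, then $\mathbf t\in\operatorname{conv}X(\mathbf p)$.*

*Example 1.* Take the bids $(2,2;1)$, $(1,0;1)$, $(0,1;1)$ and $(1,1;-1)$ of BBFK's Figure 3, and let $\mathbf t=(2,0)$. Then

$$F(0,0)=3-0,\qquad F(1,0)=3-1,\qquad F(0,1)=4-1,$$

so $\bar{\mathbf s}=(1,0)$. At $\bar{\mathbf p}=(0,1)$, good 1 is best for all four bids. Both regrets vanish, and $L(\bar{\mathbf p})=F(\bar{\mathbf s})=2$.

Both regrets also vanish at $\mathbf p=(1,1)$ and $\mathbf s=(0,0)$. But there $X(\mathbf p)=\{(1,0),(0,1),(1,1)\}$, so $\mathbf t$ is not demanded. Clearing the two easier auctions at a common price is therefore not enough by itself.

## 4 Conclusion

The pricing theorem for positive and negative bids follows from equilibrium in assignment markets, identity (3), and separation from a polytope. Strong substitutability explains which preferences the bids express, but is not needed to prove the theorem. Our argument concerns only that theorem, and we make no new claim about the cost of computing prices.

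## A Appendix: Proofs

### A.1 Proof of Lemma 1

*Part 1.* Every allocation $x$ of $\mathbf y$ satisfies

$$u_{\mathcal B}(\mathbf p)+\langle\mathbf p,\mathbf y\rangle-\sum_{\mathbf b,i}b_ix_{\mathbf bi}=\sum_{\mathbf b,i}x_{\mathbf bi}\Bigl(\max_{0\le k\le n}(b_k-p_k)-(b_i-p_i)\Bigr). \tag{4}$$

The right side is non-negative, and is zero exactly when every bid holds only best goods. The minimum of the left side over allocations is $R_{\mathcal B}(\mathbf p,\mathbf y)$.

*Part 2.* Fix an allocation of $\mathbf y$ of greatest value. Form a directed multigraph on the goods $0,\dots,n$: whenever a bid $\mathbf b$ holds a unit of $i$, draw an arc of length $b_i-b_k$ from $i$ to each $k\ne i$. This length is the value lost if $\mathbf b$ swaps that unit for a unit of $k$. Making the swaps around a simple cycle gives another allocation of $\mathbf y$, so no cycle has negative length.

Hence there is a least length $\pi_k$ of a walk ending at $k$, where any starting point and the empty walk are allowed. Put $p_k=\pi_0-\pi_k$, so that $p_0=0$. If $\mathbf b$ holds $i$, then $\pi_k\le\pi_i+b_i-b_k$ for every $k$, that is, $b_k-p_k\le b_i-p_i$. So every bid holds only best goods at $\mathbf p$. □

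### A.2 Proof of Lemma 2

At a generic $\mathbf q\in N$, each bid's best good is also best at $\mathbf p$. Evaluating both $u_{\mathcal B}(\mathbf q)$ and $u_{\mathcal B}(\mathbf p)$ with these goods gives

$$L(\mathbf q)-L(\mathbf p)=\langle\mathbf q-\mathbf p,\ \mathbf t-\mathbf x(\mathbf q)\rangle. \tag{5}$$

Suppose $\mathbf t\notin\operatorname{conv}X(\mathbf p)$. By separation, some $\mathbf d$ satisfies $\langle\mathbf d,\mathbf t-\mathbf x\rangle<0$ for all $\mathbf x\in X(\mathbf p)$. These finitely many strict inequalities survive positive scaling and small perturbations of $\mathbf d$. So we may assume that $\mathbf q=\mathbf p+\mathbf d$ lies in $N$ and is generic. Then (5) gives $L(\mathbf q)<L(\mathbf p)$, a contradiction. □

### A.3 Proof of Theorem 1

Let $\bar{\mathbf s}$ be any minimizer of $F$ on the finite set $\Delta_{W_-}$. Let $\bar{\mathbf p}$ be any price with $\mathbf t+\bar{\mathbf s}\in D_+(\bar{\mathbf p})$; one exists by Lemma 1. Given any price $\mathbf p$, choose $\mathbf s\in D_-(\mathbf p)$.

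By Lemma 1, regrets are non-negative and $R_-(\mathbf p,\mathbf s)=R_+(\bar{\mathbf p},\mathbf t+\bar{\mathbf s})=0$. So (3), applied at $(\mathbf p,\mathbf s)$ and at $(\bar{\mathbf p},\bar{\mathbf s})$, gives

$$L(\mathbf p)=F(\mathbf s)+R_+(\mathbf p,\mathbf t+\mathbf s)\ \ge\ F(\bar{\mathbf s})=L(\bar{\mathbf p})+R_-(\bar{\mathbf p},\bar{\mathbf s}). \tag{6}$$

Taking $\mathbf p=\bar{\mathbf p}$ shows that $R_-(\bar{\mathbf p},\bar{\mathbf s})=0$, that is, $\bar{\mathbf s}\in D_-(\bar{\mathbf p})$.

Now (6) reads $L(\mathbf p)\ge F(\bar{\mathbf s})=L(\bar{\mathbf p})$ for every $\mathbf p$. Thus $\bar{\mathbf p}$ minimizes $L$, and $v_{\mathcal B}(\mathbf t)=F(\bar{\mathbf s})$. Since $\mathbf t$ is integral, Lemma 2 gives $\mathbf t\in D_{\mathcal B}(\bar{\mathbf p})$. □

### A.4 Agreement of the Conventions for Positive Bids

The proof is complete. These remarks only confirm that the theorem reads the same under each of BBFK's descriptions of an auction with positive bids. Fix such an auction and $\mathbf y\in\Delta_W$.

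*Valuations.* By Lemma 1, the valuation of Section 2.1 satisfies (2). Allowing fractional allocations, as in BBFK's linear program, does not change it: (4) still holds, and at an equilibrium price it bounds their value by $v_{\mathcal B}(\mathbf y)$. Allowing part of $\mathbf y$ to go unallocated does not change it either, since the missing units can replace units of good $0$ and $b_i\ge0$.

*Demand.* By Lemma 1, $\mathbf y$ is demanded at $\mathbf p$ in the sense of Section 2.1 exactly when $\mathbf p$ minimizes $u_{\mathcal B}+\langle\cdot,\mathbf y\rangle$. In that case $\mathbf y\in\operatorname{conv}X(\mathbf p)$ by Lemma 2. Conversely, each $\mathbf x\in X(\mathbf p)$ is demanded at $\mathbf p$ in the sense of Section 2.1, so $\mathbf p$ minimizes $u_{\mathcal B}+\langle\cdot,\mathbf x\rangle$. This property passes to convex combinations, and the integer points of $\operatorname{conv}X(\mathbf p)$ lie in $\Delta_W$. So Section 2.1 and (1) define the same set.

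[^1]: References to BBFK's numbered items follow their manuscript of October 2021.

[^2]: This is the definition of Baldwin et al. (2019). BBFK's manuscript cites it but writes "concave". Nothing here depends on the condition.
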